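# Exact Limits of Inference for Infinite Dimensional Gaussian Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A functional graphical model records which pairs among $p$ Gaussian random functions are dependent given the rest. Existing recovery guarantees either take the functions to be finite dimensional or restrict the dependence carried by their high order principal components. We drop such restrictions and assume only that the covariance is within a factor $L$ of that of independent functions. For every graph, we show that the possible covariance matrices of $M$ scores per function form a convex cone with an explicit semidefinite description. These cones contain all the testable content of the graph. One test, valid at every sample size, is consistent against every Gaussian process that violates one of them. No valid test has power above its level against any other Gaussian process with infinite dimensional components. For known $L$, and edges visible in $m\ge2$ prescribed coordinates, we find the exact edge strength above which $O(m+\log p)$ observations recover the graph and below which no sample size is uniformly sufficient. Finally, for fixed $p$, we characterize the properties of the graph that can be estimated consistently when $L$ is only assumed finite. If all graphs are allowed, they are exactly the functions of the connected components.

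*Some key words:* Conditional independence; Functional data; Graphical models; Partial identification; Semidefinite programming; Truncation.

## 1 Introduction

In a Gaussian graphical model, missing edges correspond to zeros of the precision matrix. Qiao, Guo and James (2019) carried this model over to random functions $g_1,\dots,g_p$, such as the signals from $p$ electrodes. They keep $M$ principal component scores of each function and look for zero blocks in the precision matrix of the scores. The zero blocks give the correct graph when the functions are $M$-dimensional, but otherwise the discarded scores act as hidden variables. Their theory therefore assumes a finite intrinsic dimension and a small truncation bias. They name the truly infinite dimensional case as their main theoretical limitation, and report a referee's suggestion to work with a bounded inverse correlation operator.

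Later work reaches infinite dimension through other assumptions. Zapata, Oh and Petersen (2022) assume partial separability. Zhao et al. (2024) assume Hilbert–Schmidt regression operators and control the truncation error. Waghmare, Masak and Panaretos (2023) assume Hilbert–Schmidt cross-correlations, incoherence and a regularity condition. Zhao, Wang and Kolar (2022) give examples in which truncation changes the graph, and the preprint arXiv:2612.31809 bounds the change to second order for fixed $p$. On the negative side, Lundborg, Shah and Peters (2022), following Shah and Peters (2020), show that a conditional independence test valid for all Gaussian functional data has no power. Their null hypothesis does not bound the conditioning of the correlation operator.

This paper settles what can be learned when such a bound, $L$, is the only restriction on the high order scores. There are four main results.

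1. **The exact model for truncated scores.** The zero block constraint is replaced by a convex cone, described by linear matrix inequalities. Every matrix in the cone arises from a process with at most $pM$ dimensions per node (Theorem 1).
2. **The exact boundary of testability.** For Gaussian processes with infinite dimensional components, a graph can be refuted if and only if some truncation lies outside its cone (Theorem 2). We give sharp closed forms in terms of graph distance and radius (Theorem 3).
3. **The exact threshold for uniform recovery.** For known $L$, and edges visible in $m\ge2$ prescribed coordinates, the sample complexity jumps from $O(m+\log p)$ to infinity at an explicit edge strength (Theorem 4).
4. **The exact scope of pointwise consistency.** For fixed $p$ and any family of candidate graphs, we determine which properties of the graph can be estimated consistently when $L$ is only assumed finite (Theorem 5).

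Several ideas in the proofs have earlier sources. Hiding dependence in remote coordinates is the mechanism of Lundborg et al. (2022). Our use of uniform integrability and of alternating hypotheses follows Le Cam and Schwartz (1960) and Dembo and Peres (1994). The projection behind Theorem 1 is related to structure preserving model reduction (Freund, 2004). Kela et al. (2020) give semidefinite constraints for a different latent variable model. The Chebyshev argument in Theorem 3(i) adapts that of Demko, Moss and Smith (1984).

Section 2 defines the model and the cone, and Section 3 gives two procedures. Section 4 states the theorems, Section 5 evaluates the constants, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Functional Graphical Models

Throughout, a *process* is a mean zero Gaussian random element $g=(g_1,\dots,g_p)$ of $L^2(\mathcal T)^p$, where $\mathcal T$ is an interval. We observe $n$ independent copies. Write $V=\{1,\dots,p\}$, and let $K_{jl}$ be the cross-covariance operator of $g_j$ and $g_l$. The Karhunen–Loève expansion is
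$$g_j=\sum_k\lambda_{jk}^{1/2}\xi_{jk}\phi_{jk},$$
where $\lambda_{jk}>0$ and, for each $j$, the $\xi_{jk}$ are independent $N(0,1)$. The covariance matrix $R$ of the whole array $(\xi_{jk})$ is the *correlation operator*.

Let $\mathcal H_j$ be the closed linear span of $\xi_{j1},\xi_{j2},\dots$. We call its elements the *features* of node $j$. More generally, a *system* is a $p$-tuple $(\mathcal H_1,\dots,\mathcal H_p)$ of separable closed spaces of mean zero, jointly Gaussian variables. Every system is generated by a process: choose orthonormal bases and summable eigenvalues.

The graph of a system joins $j$ and $l$ unless
$$\operatorname{Cov}(x,y\mid\mathcal H_k,\ k\ne j,l)=0\quad\text{for all }x\in\mathcal H_j,\ y\in\mathcal H_l .$$
For a process, this says that the conditional cross-covariance $C_{jl}$ of Qiao et al. (2019) vanishes. Given $G=(V,E)$, a system is *$G$-Markov* if its graph is contained in $G$.

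### 2.2 The Condition Number

A system is *$L$-conditioned* if there are Hilbert norms $|\cdot|_j$ on the spaces $\mathcal H_j$ such that
$$\sum_j|x_j|_j^2\ \le\ \operatorname{Var}\Big(\sum_jx_j\Big)\ \le\ L\sum_j|x_j|_j^2,\qquad x_j\in\mathcal H_j. \tag{1}$$
Thus its covariance is within a factor $L$ of that of a system with independent nodes. Condition (1) places the spectrum of $R$ in $[1/L,L]$. Conversely, if $R$ has a bounded inverse, then (1) holds with $L=\|R\|\|R^{-1}\|$. No restriction is placed on eigenvalues, eigenfunctions or degrees.

Let $\mathbb H=\bigoplus_j(\mathcal H_j,|\cdot|_j)$. Define $A$ on $\mathbb H$ by $\langle x,Ay\rangle=\operatorname{Cov}(\sum_jx_j,\sum_jy_j)$, and put $\Theta=A^{-1}$. Then $I\preceq A\preceq LI$.

**Lemma 1.** *For $L$-conditioned systems the following hold.*

*(a) Nodes $j\ne l$ are non-adjacent if and only if $\Theta_{jl}=0$.*

*(b) Joining countably many independent systems node by node gives an $L$-conditioned system. Its graph is the union of their graphs.*

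*(c) Replacing every variable by its residual given closed subspaces $\mathcal F_k\subseteq\mathcal H_k$, $k\in V$, preserves both (1) and the $G$-Markov property.*

### 2.3 The Truncation Cone

Fix $L>1$. Index $\mathbb R^{pM}$ by $M$ features at each node, and let $\Pi_j$ be the projection onto the coordinates of node $j$.

Define $\mathcal C_M(G,L)$ as the set of symmetric $pM\times pM$ matrices $\Sigma$ for which there exist symmetric block matrices $T=(T_{jl})_{j,l\in V}$ and $Q=\operatorname{diag}(Q_1,\dots,Q_p)$, with **every block of size $pM\times pM$**, such that
$$T_{jl}=0\ \text{ for non-adjacent }j\ne l,\qquad Q\preceq T\preceq LQ,\qquad \sum_{l}T_{jl}=\Sigma\Pi_j\ \text{ for all }j. \tag{2}$$
These constraints are jointly linear in $(\Sigma,T,Q)$. They have a flow interpretation. The matrices $T_{jl}-T_{lj}$ live on the edges and have net outflow $\Sigma\Pi_j-\Pi_j\Sigma$ at node $j$. The observed covariances must therefore be routed through $G$, and $L$ limits how far they can travel.

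We call $g$ *$(G,L)$-extendable* if, for some copy of $g$, there is an $L$-conditioned $G$-Markov system $(\mathcal H_j')$ with $\mathcal H_j\subseteq\mathcal H_j'$ for all $j$.

## 3 Computation

Fix an orthonormal basis $e_1,e_2,\dots$ of $L^2(\mathcal T)$. Let $\Sigma^M$ be the covariance matrix of the features $\langle g_j,e_k\rangle$, for $j\in V$ and $k\le M$. Let $S$ be their sample second moment matrix. Fix $\alpha\in(0,1)$.

### 3.1 Testing a Graph

Let $u_1,\dots,u_{pM}$ be the standard basis of $\mathbb R^{pM}$. Let $\mathcal D$ consist of the $(pM)^2$ vectors $u_a$ and $u_a\pm u_b$, $a<b$.

> **Algorithm 1. Semidefinite test of $(G,L)$**
>
> 1. Put $x=\log(2p^2M^2/\alpha)$ and $\delta=2\sqrt{x/n}+2x/n$.
> 2. Look for $(\Sigma,T,Q)$ satisfying (2) and
> $$|v^T(S-\Sigma)v|\le\delta\,v^T\Sigma v\quad\text{for all }v\in\mathcal D. \tag{3}$$
> 3. Reject if there is no solution.

Step 2 is a semidefinite feasibility problem with matrices of order $p^2M$. The graphs that are not rejected form a confidence set.

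### 3.2 Selecting Edges

For a nonsingular covariance matrix $\Sigma$ of two random vectors with largest canonical correlation $c$, put $t(\Sigma)=(1+c)/(1-c)$. Define
$$k_L=\frac{(L+1)^2}{4L}.$$

> **Algorithm 2. Edge selection from $m$ features per node**
>
> 1. Put $\eta=\{\sqrt{2m}+\sqrt{2\log(p^2/\alpha)}\}/\sqrt n$.
> 2. For each pair $j\ne l$, form the $2m\times2m$ sample second moment matrix $S^{jl}$ of the first $m$ features of the two nodes.
> 3. Select the edge $(j,l)$ if $t(S^{jl})>k_Le^{5\eta}$.

### 3.3 Selection of Tuning Parameters

Algorithm 1 is valid for every $M$, because (2) allows exactly for the discarded scores. It remains valid for principal components estimated from an independent sample. By Lemma 1(b), it also remains valid for features observed with independent Gaussian errors.

The bound $L$ is a sensitivity parameter in the sense of Rosenbaum (2002). The cones increase with $L$, so bisection finds the smallest $L$ at which a given graph is not rejected.

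## 4 Theoretical Properties

The first theorem replaces the zero block characterization when the functions have arbitrary dimension.

**Theorem 1.** *Let $G$ be any graph and let $L>1$.*

*(i) A matrix $\Sigma$ is the covariance matrix of $M$ features per node of some $L$-conditioned $G$-Markov system if and only if $\Sigma\in\mathcal C_M(G,L)$. The system can be chosen with at most $pM$ dimensions per node. The set $\mathcal C_M(G,L)$ is a closed convex cone.*

*(ii) A process is $(G,L)$-extendable if and only if $\Sigma^M\in\mathcal C_M(G,L)$ for every $M$.*

Fully observed curves might seem to reveal the extra variables of an extension. They do not, under the following condition.

**Condition 1.** *Each $g_j$ has infinitely many nonzero eigenvalues.*

**Proposition 1.** *Let $g$ satisfy Condition 1, and suppose $\mathcal H_j\subseteq\mathcal H_j'$ for all $j$, where $(\mathcal H_j')$ is $L$-conditioned. For all $n$, $m$ and $\varepsilon>0$, there is a probability distribution over processes $g^\sigma$ such that:*

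*(a) each $g^\sigma$ has the same eigenvalues, eigenfunctions and first $m$ scores per node as $g$, and generates exactly the system $(\mathcal H'_j)$;*

*(b) the mixture of the laws of $n$ copies of $g^\sigma$ is within total variation distance $\varepsilon$ of the law of $n$ copies of $g$.*

This leads to an exact division of the alternatives.

**Theorem 2.** *Let $H_0$ be the hypothesis that the process is $L$-conditioned and $G$-Markov.*

*(i) Algorithm 1 has level $\alpha$ for all $n,p,M$. Suppose $\delta\le1/2$ and every matrix in $\mathcal C_M(G,L)$ differs from $\Sigma^M$ in some entry by more than $4\delta\max_a\Sigma^M_{aa}$. Then it rejects with probability at least $1-\alpha$.*

*(ii) If $g$ is not $(G,L)$-extendable, the power of Algorithm 1 at $g$ tends to one whenever $M_n\to\infty$ and $\log M_n=o(n)$.*

*(iii) If $g$ is $(G,L)$-extendable and satisfies Condition 1, every level $\alpha$ test of $H_0$ has power at most $\alpha$ at $g$, for every $n$. This holds even when all eigenvalues and eigenfunctions are known.*

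To obtain explicit consequences, define $\theta>0$ and $\tau_r$ by
$$\cosh\theta=\frac{L+1}{L-1},\qquad\tau_r=\frac1{\cosh(r\theta)}. \tag{4}$$
In particular $\tau_1=(L-1)/(L+1)$ and $(1+\tau_2)/(1-\tau_2)=k_L$.

**Theorem 3.** *In (i) and (ii), let $j$ and $l$ be at finite distance $r\ge1$ in $G$.*

*(i) In an $L$-conditioned $G$-Markov system, the correlation between a feature of $j$ and a feature of $l$ is at most $\tau_r$ in absolute value. The same holds conditionally on any collection of features of individual nodes.*

*(ii) Suppose the scores of $g$ are independent, except that $\xi_{j1}$ and $\xi_{l1}$ have correlation $c$. Then $g$ is $(G,L)$-extendable if and only if $|c|\le\tau_r$.*

*(iii) Let $G$ be connected with radius $r\ge1$. Every $L_0$-conditioned process is $(G,L)$-extendable if $L_0\le(1-\tau_r^2)^{-1}$, and in particular if $L\ge4r^2L_0$. When $G$ has diameter $2r$, the bound $(1-\tau_r^2)^{-1}$ cannot be increased.*

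Part (i) bounds the spurious dependence that truncation can create, in any basis and at any level. Part (iii) does not depend on $p$. For example, take any $L_0$-conditioned process satisfying Condition 1, and any labelling of a balanced binary tree. The process cannot be distinguished from a mixture of processes that are Markov on that tree and $4L_0(\log_2p)^2$-conditioned.

We turn to uniform recovery of the whole graph.

**Condition 2.** *The process is $L$-conditioned, and the first $m$ features $\langle g_j,e_k\rangle$ of each node have a nonsingular covariance matrix. For each edge $(j,l)$, the two feature vectors have largest canonical correlation at least $\kappa$, conditionally on all the other functions.*

Define the critical strength
$$\kappa^*(L)=\frac{t^*-1}{t^*+1},\qquad t^*=\begin{cases}k_L^2,&1<L\le2+\sqrt5,\\ L+1-L/k_L,&L>2+\sqrt5.\end{cases} \tag{5}$$
It is strictly smaller than $\tau_1$, the largest strength an edge can have.

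**Theorem 4.** *(i) If $\kappa>\kappa^*(L)$ and*
$$n>\frac{100\{m+\log(p^2/\alpha)\}}{\{\kappa-\kappa^*(L)\}^2},$$
*then Algorithm 2 returns the exact graph with probability at least $1-\alpha$, for every process satisfying Condition 2.*

*(ii) Let $0<\kappa\le\kappa^*(L)$, $m\ge2$ and $p\ge3$. For every $n$ and every estimator, the supremum of the error probability over processes satisfying Conditions 1 and 2 is at least $1-2^{-\lfloor p/3\rfloor}$.*

One might hope to escape part (ii) by asking only for consistency at each fixed process. The last theorem says exactly when this is possible. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Theorem 5.** *Fix $p$, a family $\mathcal G$ of graphs on $V$, and a function $f$ on $\mathcal G$. Fix also $0<\varepsilon<1$ and marginal covariance operators satisfying Condition 1. The following are equivalent.*

*(a) $f(G)=f(G')$ whenever $G\subset G'$ belong to $\mathcal G$ and have the same connected components.*

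*(b) Some estimator satisfies $P\{\hat f_n=f(G)\}\to1$ for every process whose graph $G$ is in $\mathcal G$ and whose correlation operator has a bounded inverse.*

*(c) Some estimator has this property for every process with graph in $\mathcal G$, the fixed marginals, and $\|R-I\|_{HS}\le\varepsilon$.*

Every graph is contained in the union of the complete graphs on its components. So if $\mathcal G$ contains all graphs, only functions of the components can be estimated. In particular, for $p\ge3$ no graph estimator is consistent throughout the class in (c), however it is tuned.

On the other hand, (a) holds with $f(G)=G$ for forests and for graphs with a known number of edges. These families can be learned with no assumption on truncation bias or minimum edge strength.

## 5 Numerical Illustration

Table 1 evaluates (4) and (5).

**Table 1.** Largest correlations at distances 1, 2 and 3, and the recovery threshold.

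| $L$ | $\tau_1$ | $\tau_2$ | $\tau_3$ | $\kappa^*(L)$ |
|---|---|---|---|---|
| 1.5 | 0.200 | 0.020 | 0.002 | 0.041 |
| 2 | 0.333 | 0.059 | 0.010 | 0.117 |
| 4 | 0.600 | 0.220 | 0.074 | 0.419 |
| 10 | 0.818 | 0.503 | 0.275 | 0.770 |

Suppose two scores have population partial correlation $0.3$ given the retained scores. If $L=4$, the two nodes must be adjacent. If $L=10$, Theorem 3(i) guarantees only that they are within distance two.

## 6 Discussion

Qiao et al. (2019) propose, in their display (27), to handle infinite dimension by finding truncation levels $M_n'$ at which the conditional covariances have error $O(n^{-\omega})$. Levels depending on the unknown process exist, by martingale convergence. Levels chosen in advance cannot work for all processes, even within the class of Theorem 5(c); see Section A.7. Some assumption beyond a bounded inverse correlation operator is therefore needed to recover unrestricted graphs.

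The results have three limitations. First, $L$ cannot be bounded above from data, since Proposition 1 can hide a highly correlated pair of features. Second, the positive part of Theorem 4 requires very strong edges when $L$ is large, although part (ii) shows that this is unavoidable in that class. Third, the program in Algorithm 1 has polynomial size but is large, and we have not studied its numerical performance.

## References

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing, *The Annals of Statistics* **22**: 106–117.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices, *Mathematics of Computation* **43**: 491–499.

Freund, R. W. (2004). SPRIM: structure-preserving reduced-order interconnect macromodeling, *IEEE/ACM International Conference on Computer Aided Design*, 80–87.

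*Functional exponential-family graphical models: Estimation, structure recovery, and minimax optimality* (2026). Preprint, arXiv:2612.31809.

Kela, A., von Prillwitz, K., Åberg, J., Chaves, R. and Gross, D. (2020). Semidefinite tests for latent causal structures, *IEEE Transactions on Information Theory* **66**: 339–349.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection, *The Annals of Statistics* **28**: 1302–1338.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates, *The Annals of Mathematical Statistics* **31**: 140–150.

Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis, *Journal of the Royal Statistical Society, Series B* **84**: 1821–1850.

Qiao, X., Guo, S. and James, G. M. (2019). Functional graphical models, *Journal of the American Statistical Association* **114**: 211–222.

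Rosenbaum, P. R. (2002). *Observational Studies*, 2nd edn, Springer.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure, *The Annals of Statistics* **48**: 1514–1538.

Waghmare, K. G., Masak, T. and Panaretos, V. M. (2023). The functional graphical lasso, arXiv:2306.02347.

Zapata, J., Oh, S.-Y. and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes, *Biometrika* **109**: 665–681.

Zhao, B., Wang, Y. S. and Kolar, M. (2022). FuDGE: a method to estimate a functional differential graph in a high-dimensional setting, *Journal of Machine Learning Research* **23**; arXiv:2003.05402.

Zhao, B., Zhai, P. S., Wang, Y. S. and Kolar, M. (2024). High-dimensional functional graphical model structure learning via neighborhood selection approach, *Electronic Journal of Statistics* **18**; arXiv:2105.02487.

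# Supplementary Material

## A Proofs

The proofs of Proposition 1 and Theorem 5 use Lemma 2, which is stated and proved in Section A.8.

### A.1 Proof of Lemma 1

Let $W$ be a closed subspace of $\mathbb H$. The covariance of the variables indexed by $W$, given those indexed by $W^\perp$, is a Schur complement of $A$. By block inversion it equals $(\Theta_{WW})^{-1}$.

For (a), take $W=\mathcal H_j\oplus\mathcal H_l$. An invertible $2\times2$ operator matrix is block diagonal exactly when its inverse is.

For (b), the operators $A$ and $\Theta$ of the joined system are direct sums, and (a) applies.

For (c), take $W=\bigoplus_kW_k$, where $W_k$ is the orthogonal complement of $\mathcal F_k$ in $(\mathcal H_k,|\cdot|_k)$. A feature has the same residual as its component in $W_k$. The compression $\Theta_{WW}$ inherits the zero blocks and the spectral bounds of $\Theta$. ∎

### A.2 Proof of Theorem 1

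**Necessity.** Let $B:\mathbb R^{pM}\to\mathbb H$ send each coordinate vector to the corresponding feature, so that $\Sigma=B^*AB$. Let $P_j$ project $\mathbb H$ onto $\mathcal H_j$. Then $P_jB=B\Pi_j$. Put
$$Y_j=P_jAB,\qquad T_{jl}=Y_j^*\Theta Y_l,\qquad Q_j=Y_j^*Y_j/L .$$
Lemma 1(a) gives the required zero blocks. For $v_1,\dots,v_p\in\mathbb R^{pM}$ and $y=\sum_jY_jv_j$,
$$\sum_{j,l}v_j^TT_{jl}v_l=\langle y,\Theta y\rangle,\qquad\sum_jv_j^TQ_jv_j=\|y\|^2/L.$$
Since $I/L\preceq\Theta\preceq I$, we get $Q\preceq T\preceq LQ$. Finally,
$$\sum_lT_{jl}=Y_j^*\Theta AB=B^*AP_jB=\Sigma\Pi_j .$$
This proves necessity in both (i) and (ii).

**Compactness.** The set defined by (2) is clearly a convex cone. Since $L>1$, (2) forces $Q\succeq0$, and hence $T\succeq0$. Evaluating $Q\preceq T$ at $(v,\dots,v)$ gives $\sum_jQ_j\preceq\sum_{j,l}T_{jl}=\Sigma$. Thus $T_{jj}\preceq L\Sigma$, and the $(a,b)$ entry of every $T_{jl}$ and $Q_j$ is bounded by $L(\Sigma_{aa}\Sigma_{bb})^{1/2}$ in absolute value. Passing to convergent subsequences shows that the cone is closed.

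Restricting every block to fewer features per node preserves (2). Suppose $\Sigma^M$ lies in the cone for every $M$. The entry bounds and a diagonal argument then give infinite arrays $T_{jl},Q_j$ that satisfy (2) as bilinear forms on finitely supported vectors.

**Sufficiency.** Let $\mathcal V$ be $\mathbb R^{pM}$ in case (i), and the space of finitely supported vectors in case (ii). Let $\mathcal U_j$ be the Hilbert space obtained from $(\mathcal V,Q_j)$ by factoring out null vectors and completing. The canonical map $Y_j:\mathcal V\to\mathcal U_j$ has dense range. In case (i), $\dim\mathcal U_j\le pM$.

Because $Q\preceq T\preceq LQ$, the formula
$$\langle Y_ju,\Omega_{jl}Y_lv\rangle=u^TT_{jl}v$$
defines an operator $\Omega$ on $\bigoplus_j\mathcal U_j$ with $I\preceq\Omega\preceq LI$. Its blocks vanish at non-adjacent pairs.

Let $X(h)$ be a mean zero Gaussian family, linear in $h\in\bigoplus_j\mathcal U_j$, with covariance operator $\Omega^{-1}$. The system $(X(\mathcal U_j))_j$ is $L$-conditioned, and it is $G$-Markov by Lemma 1(a).

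Put $Yv=(Y_1v,\dots,Y_pv)$ and $Bv=\Omega Yv$. By (2),
$$\langle Y_ju,(Bv)_j\rangle=u^T\Sigma\Pi_jv\qquad\text{for all }u\in\mathcal V .$$
If $v$ is supported on node $l$, the right side vanishes for $j\ne l$. Density of the range of $Y_j$ gives $(Bv)_j=0$, so $X(Bv)$ is a feature of node $l$. Moreover,
$$\operatorname{Cov}\{X(Bu),X(Bv)\}=\langle Yu,\Omega Yv\rangle=\sum_ju^T\Sigma\Pi_jv=u^T\Sigma v .$$
This proves (i). In case (ii), these features have the joint law of all the $\langle g_j,e_k\rangle$. They therefore define a copy of $g$ inside the system. ∎

### A.3 Proof of Proposition 1

Extend $(\xi_{jk})_{k\ge1}$ to an orthonormal basis $(\xi_{ji})_{i\in I_j}$ of $\mathcal H_j'$, for the covariance inner product, where $I_j\supseteq\mathbb N$ is countable. An *arrangement* $\sigma$ is a tuple of injections $\sigma_j:\mathbb N\to I_j$. It places $\xi_{j,\sigma_j(k)}$ in *slot* $(j,k)$ and defines
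$$g_j^\sigma=\sum_k\lambda_{jk}^{1/2}\xi_{j,\sigma_j(k)}\phi_{jk}.$$
This process has the marginal covariances of $g$. If every $\sigma_j$ is onto, it generates $(\mathcal H_j')$.

Let $P_\sigma$ be the law of $n$ copies of the array $(\xi_{j,\sigma_j(k)})$. The curves are a fixed measurable function of these arrays, so it suffices to bound distances between laws of arrays.

**Inserting one variable.** Suppose $\xi_{ji}$ is absent from $\sigma$. Let $\sigma^k$ be obtained by overwriting slot $(j,k)$ with it. The covariance matrices for $\sigma$ and $\sigma^k$ are principal submatrices of the correlation operator of $(\mathcal H_j')$, so their spectra lie in $[1/L,L]$. They differ only in row and column $(j,k)$. By Lemma 2, finite mixtures of the $P_{\sigma^k}$, using only arbitrarily large $k$, approximate $P_\sigma$ arbitrarily well in total variation.

**Inserting all variables.** Enumerate all the basis variables $\xi_{ji}$. Start from the identity arrangement, and freeze the first $m$ slots of each node. At step $\nu=1,2,\dots$, consider the $\nu$th variable.

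- If it occupies a slot, freeze that slot.
- Otherwise, insert it in a random unfrozen slot of its node with index greater than $\nu$, and freeze that slot. Choose the finite distribution of the slot so that the mixture is within $\varepsilon2^{-\nu}$ of the current law.

Only finitely many arrangements are possible at each step. Let $\mu_\nu$ be the overall mixture after step $\nu$. By convexity, $\mu_\nu$ is within $\varepsilon2^{-\nu}$ of $\mu_{\nu-1}$, and hence within $\varepsilon$ of $\mu_0$.

Slots with index at most $\nu$ never change after step $\nu$. The arrangements therefore converge slot by slot to a random arrangement. Every variable eventually occupies a frozen slot, so the limiting maps are onto. This proves (a).

The limiting mixture $\mu_\infty$ agrees with $\mu_\nu$ on events involving only slots with index at most $\nu$. Hence $|\mu_\infty(F)-\mu_0(F)|\le\varepsilon$ for every event $F$ involving finitely many slots. Such events form a generating algebra, so the bound extends to all measurable events. This proves (b). ∎

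### A.4 Proof of Theorem 2

(i) Lemma 1 of Laurent and Massart (2000) gives
$$P\big(|\chi_n^2/n-1|>2\sqrt{x/n}+2x/n\big)\le2e^{-x}.$$
Each $v^TSv$ is distributed as $(v^T\Sigma^Mv)\chi^2_n/n$. A union bound over $\mathcal D$ shows that $\Sigma^M$ satisfies (3) with probability at least $1-\alpha$. Under $H_0$ it also lies in the cone, by Theorem 1. This proves the level.

Suppose both $\Sigma^M$ and $\Sigma$ satisfy (3), with $\delta\le1/2$. Then, for $v\in\mathcal D$,
$$|v^T(\Sigma-\Sigma^M)v|\le\frac{2\delta}{1-\delta}\,v^T\Sigma^Mv\le4\delta\,v^T\Sigma^Mv .$$
Polarization gives $|\Sigma_{ab}-\Sigma^M_{ab}|\le2\delta(\Sigma^M_{aa}+\Sigma^M_{bb})$ for all $a,b$. The power statement follows.

(ii) By Theorem 1, some $\Sigma^{M_0}$ lies at positive distance from the closed cone $\mathcal C_{M_0}(G,L)$. The corresponding submatrix of $S$ converges to $\Sigma^{M_0}$ almost surely, and $\delta\to0$.

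Suppose Algorithm 1 found a solution for infinitely many $n$. By (3) and polarization, the corresponding submatrices of these solutions would converge to $\Sigma^{M_0}$. They belong to $\mathcal C_{M_0}(G,L)$, which is a contradiction.

(iii) Apply Proposition 1 to an extension of $g$. Every $g^\sigma$ satisfies $H_0$ and has the marginals of $g$. A level $\alpha$ test therefore rejects with probability at most $\alpha$ under the mixture, and at most $\alpha+\varepsilon$ under $g$. Let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 3

(i) By Lemma 1(c), it suffices to treat the unconditional case. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and put
$$h(z)=\tau_r\,\mathsf T_r\Big(\frac{L+1-2Lz}{L-1}\Big).$$
Then $h(0)=1$, and $|h|\le\tau_r$ on $[1/L,1]$. The operator $A-Ah(\Theta)$ is a polynomial of degree $r-1$ in $\Theta$, so its $(j,l)$ block vanishes. For $x\in\mathcal H_j$ and $y\in\mathcal H_l$,
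$$|\langle x,Ay\rangle|=|\langle A^{1/2}x,h(\Theta)A^{1/2}y\rangle|\le\tau_r(\operatorname{Var}x\,\operatorname{Var}y)^{1/2}.$$

**The extremal system.** Let $\mathsf S$ be the cyclic shift on $\mathbb Z/2r\mathbb Z$, and put
$$\Omega=(\cosh\theta)I-(\mathsf S+\mathsf S^{-1})/2 .$$
Its condition number is $(\cosh\theta+1)/(\cosh\theta-1)=L$. The vector $w(k)=\cosh\{(r-|k|)\theta\}$, $-r<k\le r$, satisfies $(\Omega w)(k)=0$ for $k\ne0$. It is therefore proportional to column $0$ of $\Omega^{-1}$.

Take a Gaussian vector $(X_k)$ with unit variances and covariance proportional to $\Omega^{-1}$. Then $\operatorname{Corr}(X_0,X_r)=\tau_r$.

Let $v_0,\dots,v_r$ be a walk in $G$, where staying in place is allowed. Give $X_k$ and $X_{-k}$ to node $v_k$. The resulting system is $L$-conditioned, with suitably scaled Euclidean norms on coefficients, and it is $G$-Markov. We call it a *wire* along the walk.

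(ii) Necessity follows from (i). For sufficiency, lay a wire along a shortest path from $j$ to $l$, and give node $l$ an independent standard normal $\zeta$. Take
$$\xi_{j1}=X_0,\qquad \xi_{l1}=(c/\tau_r)X_r+(1-c^2/\tau_r^2)^{1/2}\zeta .$$
Add the remaining scores independently, using Lemma 1(b).

(iii) Let $o$ be a node within distance $r$ of every node. Let $A_0$ be the operator of Section 2.2 for the given process. Write it as a matrix in orthonormal bases of the spaces $(\mathcal H_j,|\cdot|_j)$. The spectrum of $A_0/L_0$ lies in $[1-\tau_r^2,1]$, so
$$A_0/L_0=I-\tau_r^2Z\qquad\text{with }0\preceq Z\preceq I.$$

For each basis vector of each node $j$, lay an independent wire along a walk of length $r$ from $j$ to $o$. Let $\mathbf X_0$ and $\mathbf X_r$ be the sequences of initial and final variables of these wires. Give node $o$ an independent standard normal sequence $\boldsymbol\zeta$ with the same index set. Every coordinate of
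$$\mathbf W=Z^{1/2}\mathbf X_r+(I-Z)^{1/2}\boldsymbol\zeta$$
is a feature of $o$. We have $\operatorname{Cov}(\mathbf W)=I$ and $\operatorname{Cov}(\mathbf X_0,\mathbf W)=\tau_rZ^{1/2}$. Hence
$$\operatorname{Cov}(\mathbf X_0\mid\mathbf W)=I-\tau_r^2Z=A_0/L_0 .$$
By Lemma 1(b) and (c), the system of residuals given $\mathbf W$ is $L$-conditioned and $G$-Markov. The residuals of $L_0^{1/2}\mathbf X_0$ form a copy of the chosen basis variables, each at its correct node. This is the required extension.

Next, $L=\coth^2(\theta/2)$, and concavity gives $\tanh(r\theta)\le2r\tanh(\theta/2)$. Thus
$$(1-\tau_r^2)^{-1}=\coth^2(r\theta)\ge L/(4r^2).$$
For sharpness, the process in (ii) is $(1+|c|)/(1-|c|)$-conditioned. If the two nodes are at distance $2r$, it is extendable only when this number is at most $(1+\tau_{2r})/(1-\tau_{2r})=\coth^2(r\theta)$. ∎

### A.6 Proof of Theorem 4

For $1\le t\le L$, define
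$$\psi(t)=\max_{1\le s\le L/t}\frac{ts(L+1-s)}L=\begin{cases}tk_L,&t\le2L/(L+1),\\ L+1-L/t,&\text{otherwise}.\end{cases}$$
The function $\psi$ is strictly increasing, $\psi(t)/t$ is non-increasing, and $\psi(L)=L$. For $L>1$, the inequality $k_L\le2L/(L+1)$ is equivalent to $L\le2+\sqrt5$. Hence $t^*=\psi(k_L)<L$, which also gives $\kappa^*<\tau_1$.

**A comparison inequality.** Fix two nodes. Let $\Sigma$ be the covariance matrix of their $2m$ features, and let $C$ be its conditional version given all other functions. We claim that
$$t(C)\le\psi\{t(\Sigma)\}. \tag{6}$$
With $J=\operatorname{diag}(I_m,-I_m)$, expanding the quadratic forms gives
$$t(\Sigma)=\max_{x\ne0}\frac{x^TJ\Sigma Jx}{x^T\Sigma x}. \tag{7}$$
Canonical correlations do not depend on the bases within the two nodes. We may therefore take these bases orthonormal for the norms in (1).

Let $A'$ be the compression of $A$ to these features and all the other nodes. Its spectrum lies in $[1,L]$, so $A'^{-1}\preceq\{(L+1)I-A'\}/L$. Taking the corner indexed by the $2m$ features gives
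$$C^{-1}\preceq\{(L+1)I-\Sigma\}/L .$$
For a unit vector $x$, put $s=x^T\Sigma x\in[1,L]$. Using $C\preceq\Sigma$,
$$x^TCx\ge\frac1{x^TC^{-1}x}\ge\frac L{L+1-s},\qquad x^TJCJx\le\min\{t(\Sigma)s,\ L\}.$$
The resulting bound on the ratio decreases in $s$ for $s\ge L/t(\Sigma)$. This proves (6).

**Part (i).** Put $\Delta=\kappa-\kappa^*$. For a non-edge, Theorem 3(i) gives $t(\Sigma)\le k_L$. This includes nodes in different components, which are independent by Lemma 1(a).

For an edge, $t(C)\ge(1+\kappa)/(1-\kappa)\ge t^*e^{2\Delta}$. By (6), $t(\Sigma)>k_L$. Since $\psi(t)/t$ is non-increasing,
$$\frac{t(\Sigma)}{k_L}\ge\frac{\psi\{t(\Sigma)\}}{\psi(k_L)}\ge e^{2\Delta}.$$

The assumption on $n$ gives $5\eta<\Delta<1$. The singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence, with probability at least $1-\alpha$, all pairs satisfy
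$$(1-\eta)^2\Sigma\preceq S^{jl}\preceq(1+\eta)^2\Sigma .$$
By (7),
$$|\log t(S^{jl})-\log t(\Sigma)|\le2\log\frac{1+\eta}{1-\eta}\le5\eta .$$
So no non-edge is selected. Every edge is selected because $2\Delta-5\eta>5\eta$.

**Part (ii).** First let $p=3$. Take $\phi_{jk}=e_k$ and any positive, decreasing, summable eigenvalues. Let $g$ have independent scores, apart from three mutually independent pairs:

- $(\xi_{11},\xi_{21})$ has correlation $\tau_2$;
- $(\xi_{12},\xi_{31})$ and $(\xi_{22},\xi_{32})$ each have correlation $\tau_1$.

We construct two $L$-conditioned extensions. In both, the last two pairs stay independent of everything else. They give edges $(1,3)$ and $(2,3)$ strength $\tau_1\ge\kappa$.

The first extension realizes $(\xi_{11},\xi_{21})$ by a wire along $1,3,2$. It has no edge $(1,2)$.

For the second, let $s$ attain the maximum defining $\psi(k_L)$. Take Gaussian variables $(u,z)$ with covariance matrix
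$$\begin{pmatrix}s&b\\ b&L+1-s\end{pmatrix},\qquad b^2=(s-1)(L-s).$$
This matrix has eigenvalues $1$ and $L$. Take an independent $w$ with variance $k_Ls\in[1,L]$. Give $(w+u)/\sqrt2$ to node 1, $(w-u)/\sqrt2$ to node 2, and $z$ to node 3. Their covariance matrix has spectrum in $[1,L]$.

The first two variables have correlation $(k_L-1)/(k_L+1)=\tau_2$. After standardization they serve as $(\xi_{11},\xi_{21})$. Given $z$, the variance of $u$ is $L/(L+1-s)$, so the ratio of the conditional variances of $w$ and $u$ is $t^*$. The conditional correlation is therefore $\kappa^*$, and this extension has an edge $(1,2)$ of strength at least $\kappa$.

For general $p$, use $\lfloor p/3\rfloor$ independent triples and leave the remaining nodes isolated. One process $g$ then has $2^{\lfloor p/3\rfloor}$ extensions with distinct graphs. Under $g$, any estimator returns one of these graphs with probability at most $2^{-\lfloor p/3\rfloor}$.

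Apply Proposition 1 to that extension. The resulting processes have that graph and satisfy Conditions 1 and 2. Their average probability of correct recovery is at most $2^{-\lfloor p/3\rfloor}+\varepsilon$. Let $\varepsilon\to0$. ∎

### A.7 Proof of Theorem 5

Clearly (b) implies (c).

**(a) implies (b).** The empirical covariance satisfies $\|\hat K-K\|_{HS}=O_P(n^{-1/2})$. Joining $j$ and $l$ when $\|\hat K_{jl}\|_{HS}>n^{-1/4}$ therefore estimates the graph of marginal dependence consistently. That graph has the same components as $G$, because $A$ is block diagonal over a partition of $V$ exactly when $\Theta$ is.

For $U=V\setminus\{j,l\}$ and $\gamma_n=n^{-1/8}$, put
$$\hat C_{jl}=\hat K_{jl}-\hat K_{jU}(\hat K_{UU}+\gamma_nI)^{-1}\hat K_{Ul}.$$
By the resolvent identity, replacing $\hat K$ by $K$ changes this by $O_P(n^{-1/2}\gamma_n^{-2})=o_P(1)$ in Hilbert–Schmidt norm.

Let $\mu_i>0$ and $\zeta_i$ be the eigenvalues and standardized scores of $(g_k)_{k\in U}$. Put $b_{ji}=E(g_j\zeta_i)$, so that $\sum_i\|b_{ji}\|^2<\infty$. The population expression is
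$$K_{jl}-\sum_i\frac{\mu_i}{\mu_i+\gamma_n}\,b_{ji}\otimes b_{li},$$
which tends to $C_{jl}$ by dominated convergence. Hence $\|\hat C_{jl}\|_{HS}\to\|C_{jl}\|_{HS}$ in probability.

Among the graphs in $\mathcal G$ with the estimated components, let $\hat G$ maximize the minimum of $\|\hat C_{jl}\|_{HS}$ over its edges. An empty minimum is $+\infty$, and $\hat G$ is arbitrary if there is no candidate.

This criterion has a positive limit at $G$. It tends to zero at every graph containing a non-edge of $G$. So, with probability tending to one, $\hat G\subseteq G$ and the two graphs have the same components. By (a), $f(\hat G)=f(G)$ on that event.

**(c) implies (a).** Suppose $G\subset G'$ belong to $\mathcal G$, have the same components, and satisfy $f(G)\ne f(G')$. Suppose $\hat f_n$ is consistent as in (c).

We fill score slots with mutually independent finite groups of standardized variables. Unused slots hold independent standard normals. Each group has at most one variable per node, so the marginal covariances remain the fixed ones. Graphs are computed by Lemma 1(b).

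Let $R_0$ have one weakly correlated pair for each edge of $G$, with $\|R_0-I\|_{HS}\le\varepsilon/2$. Put $n_0=1$. Suppose $R_{\nu-1}$ has graph $G$ and uses finitely many slots. We construct $R_\nu$ and $n_\nu$ in three steps.

*Step 1.* For each edge of $G'$ absent from $G$, choose a simple path in $G$ joining its endpoints. Along the path, take an independent standardized Gaussian Markov chain with successive correlations $\delta_\nu>0$. Choose $\delta_\nu$ so small that inserting all these chains in unused slots changes

- the correlation operator by at most $\varepsilon2^{-\nu-1}$ in Hilbert–Schmidt norm, and
- the law of $n_{\nu-1}$ observations by at most $2^{-\nu}$ in total variation.

Neither change depends on which unused slots are chosen.

*Step 2.* Insert only the two end variables of each chain. They have nonzero correlation, so the resulting process has graph $G'$. It belongs to the class in (c). Hence there is $n_\nu>n_{\nu-1}$ such that, under this process,
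$$P\{\hat f_{n_\nu}=f(G')\}>1-2^{-\nu}. \tag{8}$$

*Step 3.* Insert the interior variables of the chains in remote unused slots. This changes the correlation operator by a matrix of bounded rank. By Lemma 2, (8) still holds if the slots are remote enough. Call the result $R_\nu$. Each complete chain is Markov along a path of $G$, so $R_\nu$ has graph $G$.

The limit $R_\infty$ has graph $G$ and satisfies $\|R_\infty-I\|_{HS}\le\varepsilon$. By Step 1, the laws of $n_\nu$ observations under $R_\nu$ and $R_\infty$ differ by at most $\sum_{i>\nu}2^{-i}=2^{-\nu}$. This holds first on events involving finitely many slots, and hence on all events. Thus, under $R_\infty$,
$$P\{\hat f_{n_\nu}=f(G')\}\ge1-2^{1-\nu}\longrightarrow1 ,$$
which contradicts consistency. ∎

**Remark on truncation rates.** Let $M_n'\to\infty$ and $\omega>0$ be given, and let $(j,l)$ be an edge of $G'$ absent from $G$. At stage $\nu$, the end variables of its chain contribute a cross-covariance kernel of $L^2$ norm $c_\nu>0$. Choose $n\ge\nu$ so large that level $M_n'$ retains both end variables and $n^{-\omega}<c_\nu/\nu$. Place the interior variables beyond $M_n'$. The truncated conditional covariance then has norm at least $c_\nu$, while $C_{jl}=0$. So the truncation error is not $O(n^{-\omega})$, as stated in Section 6.

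### A.8 Lemma 2 and its Proof

**Lemma 2.** *Let $R,R_1,R_2,\dots$ be covariance matrices of mean zero Gaussian sequences, with spectra on $\ell^2$ in a common compact subset of $(0,\infty)$. Suppose the ranks of $R_k-R$ are bounded, and each fixed entry of $R_k$ equals that of $R$ for all large $k$. Let $P,P_k$ be the laws of $n$ independent copies. Then $P_k(F)\to P(F)$ for every measurable $F$. Moreover, for every $k_0$, finite convex combinations of $\{P_k:k>k_0\}$ approximate $P$ arbitrarily well in total variation.*

**Proof.** On any finite set of coordinates, the Kullback–Leibler divergence of $P_k$ from $P$ is
$$\frac n2\sum_i(\mu_i-1-\log\mu_i),$$
where the $\mu_i$ are the generalized eigenvalues of the two covariance submatrices. They lie in a fixed compact subset of $(0,\infty)$, and only a bounded number of them differ from one. The divergence is therefore bounded, uniformly in $k$ and in the set of coordinates.

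The divergence of the full laws is the supremum over such sets. Hence the densities $f_k=dP_k/dP$ exist and $\sup_k\int f_k\log f_k\,dP<\infty$. In particular, the $f_k$ are uniformly integrable.

If $F$ involves finitely many coordinates, then $P_k(F)=P(F)$ for all large $k$. Every measurable set can be approximated by such sets in $P$-measure. By uniform integrability, the approximation also holds in $P_k$-measure, uniformly in $k$. This proves the first claim.

It follows that $f_k\to1$ weakly in $L^1(P)$. A convex set has the same weak and norm closures (Mazur's theorem), which gives the second claim. ∎
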